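# Predicting without Generating: Outcome Indistinguishability for Every Continuous Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork et al. (ALT 2022) proposed Existential Outcome Indistinguishability (OI) as a lighter alternative to generative modeling. The learner predicts a few statistics, and some model with exactly these statistics must be indistinguishable from Nature. Their construction first learns a complete generative model, which raises the question of whether anything is saved.

We show that the saving can be exponential, for every continuous statistic. Against distinguishers that test the outcome arbitrarily, learning a generative model over $N$ outcomes takes $\Omega(N)$ samples. In a population with no heavy individuals and a fixed number of groups, Existential OI for any continuous $d$-dimensional statistic takes only $\tilde O(d\log N/\varepsilon^4)$ samples. The statistic need not be linear, elicitable or Lipschitz. The proof is topological.

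We also show that the order of quantifiers has an exponential price. With $m$ overlapping groups, Existential OI can require $2^{\Omega(m)}$ samples when $N=2^m$. If each distinguisher may be answered by its own model, $O_{d,\varepsilon}(\log m\log N)$ samples suffice for every continuous statistic.

**Keywords:** Indistinguishability, Sample Complexity, Multicalibration

## 1. Introduction

Forecasters seldom report a whole distribution. They report a mean and a variance, a measure of tail risk, or some other summary. Outcome Indistinguishability (Dwork et al., 2021) judges a forecast by comparing simulated outcomes with real ones, but a summary does not say how to simulate.

Dwork et al. (2022) resolve this by quantifying over the simulation. Let $\boldsymbol\rho:\Delta(\mathcal Y)\to\mathbb R^d$ be a statistic and $\tilde\rho:\mathcal X\to\mathbb R^d$ a predictor. A model $\mathcal M:\mathcal X\to\Delta(\mathcal Y)$ is *consistent* with $\tilde\rho$ if $\boldsymbol\rho\{\mathcal M(x)\}=\tilde\rho(x)$ for every individual $x$. Draw $(X,Y^*)$ from Nature $\mathcal D^*$ and $\tilde Y$ from $\mathcal M(X)$. The model *fools* a distinguisher $A$ if

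$$\left|\Pr[A(X,Y^*;\tilde\rho(X))=1]-\Pr[A(X,\tilde Y;\tilde\rho(X))=1]\right|\le\varepsilon .$$

The predictor is *$(\mathcal A,\varepsilon)$-Existential OI* if one consistent model fools every $A\in\mathcal A$. It is *$(\mathcal A,\varepsilon)$-$\forall\exists$-OI* if every $A\in\mathcal A$ is fooled by some consistent model. In *Generative OI*, the learner must produce $\mathcal M$ itself, and the distinguisher is shown $\mathcal M(X)$.

The reason to predict statistics is that a full model may be too expensive. Yet the route to Existential OI in that work is to learn a Generative OI model and evaluate its statistics. This uses $\tilde O(\log|\mathcal Y|\log|\mathcal A|/\varepsilon^4)$ samples, however few numbers are predicted. We therefore ask:

*Does predicting only $d$ numbers make indistinguishability easier to learn, whatever those numbers mean?*

### 1.1. Our Contributions

We study this question for distinguishers that are unrestricted in how they examine the outcome and the prediction. For a finite class of groups $\mathcal C\subseteq\{\mathcal X\to\{0,1\}\}$, let

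$$\mathcal A_{\mathcal C}=\big\{(x,y;\nu)\mapsto f(c(x),y,\nu)\ :\ c\in\mathcal C,\ f\text{ any Boolean function}\big\}.$$

Let $N=|\mathcal Y|\ge2$. The family $\mathcal A_{\mathcal C}$ contains all $2^N$ tests of the outcome. Generative OI therefore includes learning a distribution in total variation, which takes $\Omega(N/\varepsilon^2)$ samples for small $\varepsilon$ (see Han et al., 2015).

Call Nature *$\alpha$-diffuse* if no individual has probability above $\alpha$. Learners know $\boldsymbol\rho$ and $\mathcal C$, may use unlimited time, and must succeed with probability $2/3$.

**Existential OI.** Our main result answers the question for all continuous statistics.

**Theorem 1** *Let $\boldsymbol\rho:\Delta(\mathcal Y)\to\mathbb R^d$ be continuous, and suppose the groups in $\mathcal C$ generate a partition of $\mathcal X$ into $L\le2^{|\mathcal C|}$ parts. An $(\mathcal A_{\mathcal C},\varepsilon)$-Existential OI predictor can be learned from*

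$$\tilde O\left(\frac{L\,d\log N}{\varepsilon^4}\right)$$

*samples of any $\frac{\varepsilon}{2LN}$-diffuse Nature. When $d=1$, $O(L/\varepsilon^2)$ samples suffice.*

Here $\tilde O$ hides one logarithm of its argument. The constants are absolute, so the modulus of continuity plays no role, and the model matches the predictions exactly. Neither continuity nor diffuseness can be dropped (Section 5.3).

**The cost of a single model.** The factors $d$ and $2^{|\mathcal C|}$ are essentially necessary. Let $H$ denote binary entropy.

**Theorem 2** *Let $0<\varepsilon\le1/64$, $\alpha>0$, $m,d\ge1$ and $N\ge2d$. There is a class $\mathcal C$ of at most $m$ groups and a linear $d$-dimensional statistic on $N$ outcomes for which learning $(\mathcal A_{\mathcal C},\varepsilon)$-Existential OI on $\alpha$-diffuse Natures requires at least*

$$\frac d5\cdot\min\left\{\left\lfloor\frac N{2d}\right\rfloor,\ 2^{(1-H(32\varepsilon))m}\right\}$$

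*samples.*

**One model per group.** Exchanging the quantifiers removes the exponential.

**Theorem 3** *For every $d$ and $\varepsilon\in(0,1)$ there is a number $F=F(d,\varepsilon)$ with the following property. For every continuous $\boldsymbol\rho:\Delta(\mathcal Y)\to\mathbb R^d$ and every $\mathcal C$ with $|\mathcal C|\ge2$, an $(\mathcal A_{\mathcal C},\varepsilon)$-$\forall\exists$-OI predictor can be learned from $F\log|\mathcal C|\log N$ samples of any $\frac1{FN|\mathcal C|^2}$-diffuse Nature. Moreover, one consistent model fools all distinguishers that use the same group.*

Our bound on $F$ is doubly exponential in $\tilde O(d/\varepsilon^2)$. For fixed $d$ and a fixed, sufficiently small $\varepsilon$, the worst-case sample complexities with $m$ groups compare as follows.

| Notion | Samples |
|---|---|
| Generative OI | $\Omega(N)$ |
| Existential OI | $\tilde O(2^m\log N)$, and $\Omega(\min\{N,2^{0.99m}\})$ |
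| $\forall\exists$-OI | $O(\log m\log N)$ |

Taking $m$ constant separates the first two rows exponentially. Taking $N=2^m$ separates the last two.

## 2. Technical Overview

### 2.1. Finding a Level Set near Nature

Consider one population with outcome distribution $Q$. Individuals who receive the prediction $\nu$ may be assigned different members of the level set $\boldsymbol\rho^{-1}(\nu)$. Our task is thus to find a level set whose convex hull is close to $Q$.

The obvious estimator evaluates $\boldsymbol\rho$ on the empirical distribution. It works when $d=1$. It can require $\Omega(N)$ samples when $d=2$, because two continuous coordinates can encode the entire sample.

Instead, we show that each distribution $P$ has an *anchor*: a single level set that passes near the empirical distribution of a typical sample of size $k=\tilde O(d/\varepsilon^2)$ from $P$. If there were no anchor, the Lovász Local Lemma would give a continuous map $g$ for which $\boldsymbol\rho\circ g$ has no fixed point, contradicting Brouwer's theorem.

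The learner maintains a guess $P$ and proposes its anchor. If samples from $Q$ also land near this level set, then averaging them places $Q$ near its convex hull. Otherwise, the distance to the level set distinguishes $Q^k$ from $P^k$, and a hybrid argument yields a multiplicative update to $P$. The guess never needs to approach $Q$ in total variation.

### 2.2. Overlapping Groups

The outcome in our lower bound contains a codeword recording the individual's group memberships. Each group checks one bit. A model that passes all checks must attach outcomes to the right individuals, and this forces the predictor to know their statistics.

For $\forall\exists$-OI, the model can change with the group. The distance to an anchor is tested on only $k$ individuals at a time. After conditioning on a bounded number of random groups, a further random group has little effect on such a test. A second use of multiplicative weights turns this average guarantee into one for every group.

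### 2.3. Related Works and Discussion

The closest work is Dwork et al. (2022), who define all three notions. They separate Existential OI from $\forall\exists$-OI as conditions on a given predictor, but do not separate their sample complexities. They also use a min-entropy assumption to show that a predicted variance of zero cannot be refuted. As that example shows, the strength of Existential OI depends on the level sets. When these are convex and the statistic is Lipschitz, our guarantee implies calibration in the usual sense (Corollary 11).

Later work improves OI learning for restricted tests. Noarov and Roth (2026) obtain deterministic scalar predictors from $\tilde O(\log|\mathcal A|/\varepsilon^2)$ samples. Farina and Perdomo (2026) give efficient online generative models for tests in a kernel space. In our setting $\log_2|\mathcal A_{\mathcal C}|\ge N$, and every Generative OI learner needs $\Omega(N)$ samples.

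Another line extends multicalibration (Hébert-Johnson et al., 2018) to moments (Jung et al., 2021) and elicitable properties (Noarov and Roth, 2023). Collina et al. (2026) and Lu et al. (2026) establish the rate $\tilde\Theta(\varepsilon^{-(d+2)})$ for vector means and regular multilevel properties, respectively, with polynomially many groups. Where they apply, these rates are far better than Theorem 3. They control the residuals of given identification functions. Our results cover statistics that have no such functions, and tests that examine the entire outcome.

Several of our tools have precedents. The anchor lemma is a coarse discrete relative of Gromov's waist and overlap theorems (Gromov, 2003, 2010), and its use of random points recalls Karasev (2012). Staggered grids are classical in dimension theory. The failure of the empirical estimator follows the idea of Alpert and Guth (2015). The hybrid argument and the reweighting step follow Dwork et al. (2021, 2022). Theorem 3 uses weak regularity by random conditioning (Frieze and Kannan, 1999; Barak et al., 2011) and no-regret learning over groups (Haghtalab et al., 2023). Removing randomness in a diffuse population goes back to Dvoretzky et al. (1951).

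We do not know whether $\log N$ is necessary when $d\ge2$, or whether the dependence on $\varepsilon$ can be improved. We make no claim of computational efficiency.

## 3. Preliminaries

**Individuals and outcomes.** The sets $\mathcal X$ and $\mathcal Y$ are finite, and $\boldsymbol\rho$ is continuous unless stated otherwise. Predicted values lie in its range, so their level sets are nonempty and compact. We write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $\langle P,f\rangle=\sum_yP(y)f(y)$. For $W\subseteq\mathcal X$, let $p_W=\Pr[X\in W]$ and let $Q_W$ be the law of $Y^*$ given $X\in W$. Conditional laws on null events are chosen arbitrarily.

**Standard tools.** We use the following results.

- *Local Lemma* (Erdős and Lovász, 1975; see Alon and Spencer, 2016). Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but at most $D$ of the others. If $ep(D+1)\le1$, then with positive probability none occurs.
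- *Bounded differences* (McDiarmid, 1989). If changing one of $k$ independent inputs changes $\Phi$ by at most $1/k$, then $\Pr[\Phi\le\mathbf E\Phi-t]\le e^{-2kt^2}$ for $t\ge0$.
- *Multiplicative weights* (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For any $f_1,\dots,f_T:[n]\to[0,1]$, let $P_t\propto\exp(\eta\sum_{t'<t}f_{t'})$, where $\eta=\sqrt{8\ln n/T}$. Then

$$\max_{j}\sum_tf_t(j)\le\sum_t\langle P_t,f_t\rangle+\sqrt{(T\ln n)/2}.\tag{1}$$

**Distances to level sets.** For $S\in\mathcal Y^k$, let $\hat S$ be its empirical distribution. Define

$$\mathrm{err}(\nu;Q)=\min_{P\in\operatorname{conv}\boldsymbol\rho^{-1}(\nu)}\mathrm{TV}(P,Q),$$

$$\Phi_\nu(S)=\min_{P\in\boldsymbol\rho^{-1}(\nu)}\mathrm{TV}(P,\hat S),\qquad\Psi_\nu(Q)=\mathop{\mathbf E}_{S\sim Q^k}\Phi_\nu(S).$$

All three lie in $[0,1]$. The value of $k$ will be clear from context. Changing one entry of $S$ changes $\Phi_\nu(S)$ by at most $1/k$.

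**Lemma 4** *For every $k$, we have $\mathrm{err}(\nu;Q)\le\Psi_\nu(Q)$ and $|\Psi_\nu(Q)-\Psi_\nu(Q')|\le\mathrm{TV}(Q,Q')$.*

**Proof** Let $P_S$ attain the minimum defining $\Phi_\nu(S)$. Then $\mathbf EP_S\in\operatorname{conv}\boldsymbol\rho^{-1}(\nu)$ and $\mathbf E\hat S=Q$, so the first claim follows from convexity of $\mathrm{TV}$. For the second, couple the two samples so that each entry differs with probability $\mathrm{TV}(Q,Q')$. ■

The next lemma turns a small error into a consistent model. Write $\Pi(x)$ for the part of a partition $\Pi$ that contains $x$.

**Lemma 5** *Suppose Nature is $\alpha$-diffuse and $\tilde\rho$ takes the value $\nu_W$ on each $W\in\Pi$. There is a model consistent with $\tilde\rho$ under which the laws of $(\Pi(X),Y^*)$ and $(\Pi(X),\tilde Y)$ are within total variation distance*

$$\sum_{W\in\Pi}p_W\,\mathrm{err}(\nu_W;Q_W)+|\Pi|N\alpha .$$

*This bounds the advantage of every $f(c(x),y,\nu)$ whose group $c$ is constant on each part.*

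**Proof** Fix $W$, and let $\bar P$ attain $\mathrm{err}(\nu_W;Q_W)$. By Carathéodory's theorem, $\bar P=\sum_{i=1}^N\lambda_iP_i$ is a convex combination of distributions $P_i\in\boldsymbol\rho^{-1}(\nu_W)$.

Tile $[0,p_W)$ in two ways: by intervals whose lengths are the masses of the individuals in $W$, and by intervals $I_i$ of lengths $\lambda_ip_W$. Set $\mathcal M(x)=P_i$ when the left endpoint of the interval of $x$ lies in $I_i$. Assign $P_1$ to individuals of mass zero.

At most $N-1$ individuals straddle a boundary between the $I_i$. Hence the law $\tilde Q_W$ of $\tilde Y$ given $W$ satisfies $p_W\mathrm{TV}(\tilde Q_W,\bar P)\le N\alpha$. Apply the triangle inequality and sum over $W$. ■

## 4. Every Distribution has an Anchor

Let $\gamma_k=2\sqrt{d\ln(3k)/k}$.

**Definition 6 (Anchor)** *A value $\nu$ in the range of $\boldsymbol\rho$ is a $k$-anchor of $P$ if $\Psi_\nu(P)\le\gamma_k$.*

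**Lemma 7** *For every $k\ge1$, every $P\in\Delta(\mathcal Y)$ has a $k$-anchor.*

**Proof** If $k<d$, then $\gamma_k>1$ and any value works, so assume $k\ge d$. Let $B\subset\mathbb R^d$ be a closed cube containing the range of $\boldsymbol\rho$. Fix a mesh size $\delta>0$. For each of the finitely many $z\in\mathbb Z^d$ for which the cube $C_z=\delta k(z+[0,1]^d)$ meets $B$, put

$$E_z=\big\{S\in\mathcal Y^k:\ \mathrm{TV}(P',\hat S)\le d/k\text{ for some }P'\text{ with }\boldsymbol\rho\{P'\}\in C_z\big\}.$$

We claim that

$$P^k(E_z)>\theta:=\frac1{e(3k)^d}\qquad\text{for some }z.\tag{2}$$

Suppose that this fails.

*A slowly varying field of samples.* Take independent $\xi_{i,a}\sim P$, indexed by $i\in\{0,\dots,k-1\}$ and $a\in\mathbb Z^d$. For $v\in\mathbb Z^d$, let

$$S_v=\big(\xi_{i,\lfloor(v+i\mathbf 1)/k\rfloor}\big)_{i=0}^{k-1},$$

with floors taken coordinatewise. These tuples have three properties.

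1. Each $S_v$ has law $P^k$.
2. Increasing one coordinate of $v$ by one changes the index of exactly one entry. Thus $S_v$ and $S_{v'}$ differ in at most $d$ entries whenever $v'\in v+\{0,1\}^d$.
3. If $\lfloor v/k\rfloor=z$, then $S_v$ uses only variables $\xi_{i,a}$ with $a\in z+\{0,1\}^d$.

Let $\mathcal B_z$ be the event that $S_v\in E_z$ for some $v$ with $\lfloor v/k\rfloor=z$. By property 1, its probability is at most $k^d\theta=1/(e3^d)$. By property 3, it is mutually independent of all $\mathcal B_{z'}$ with $\|z-z'\|_\infty\ge2$. This leaves at most $3^d-1$ other events. The Local Lemma gives values of the variables for which no $\mathcal B_z$ occurs. Fix these values.

*A fixed point.* Define a continuous map $g:\mathbb R^d\to\Delta(\mathcal Y)$ by setting $g(\delta v)=\hat S_v$ and interpolating multilinearly. By Brouwer's theorem, some $u\in B$ satisfies $\boldsymbol\rho\{g(u)\}=u$.

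Let $v=\lfloor u/\delta\rfloor$ and $z=\lfloor v/k\rfloor$, so that $u\in C_z$. The distribution $g(u)$ is a mixture of the $\hat S_{v'}$ with $v'\in v+\{0,1\}^d$. Property 2 gives $\mathrm{TV}(g(u),\hat S_v)\le d/k$. Since $\boldsymbol\rho\{g(u)\}\in C_z$, we have $S_v\in E_z$. Thus $\mathcal B_z$ occurs, a contradiction. This proves (2).

*Passing to a level set.* The bound $\theta$ does not depend on $\delta$. Let $\delta\to0$, choosing a cube that satisfies (2) for each $\delta$. There are finitely many subsets of $\mathcal Y^k$, and $B$ is compact. So along a subsequence, $E_z$ is a fixed set $E$ and the cubes shrink to a point $\nu$.

For each $S\in E$, take a limit point of the distributions $P'$ witnessing $S\in E_z$. It lies in $\boldsymbol\rho^{-1}(\nu)$ by continuity, and it is within $d/k$ of $\hat S$. Therefore $\nu$ is in the range of $\boldsymbol\rho$, and

$$\Pr_{S\sim P^k}[\Phi_\nu(S)\le d/k]>\theta .$$

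The bounded differences inequality now gives

$$\Psi_\nu(P)\le\frac dk+\sqrt{\frac{1+d\ln(3k)}{2k}}\le\gamma_k.\qquad■$$

## 5. Learning Existential OI Predictors

### 5.1. A Single Population

Fix a choice of $k$-anchor for each distribution. The following algorithm uses $kT$ samples from an unknown $Q\in\Delta(\mathcal Y)$.

> **Anchor Learning Algorithm**
>
> **Given.** Integers $k,T\ge1$; step size $\eta=\sqrt{8\ln N/T}$.
>
> **Initialization.** Let $P_1$ be uniform on $\mathcal Y$.
>
> **Iterate.** For $t=1,\dots,T$:
>
> 1. Let $\nu_t$ be the $k$-anchor of $P_t$.
> 2. Independently draw $y_1,\dots,y_k\sim Q$ and $\tilde y_1,\dots,\tilde y_k\sim P_t$.
> 3. Let $\phi_i(y)=\Phi_{\nu_t}(y_1,\dots,y_{i-1},y,\tilde y_{i+1},\dots,\tilde y_k)$ and $f_t=\sum_{i=1}^k(\phi_i-\min\phi_i)$.
> 4. Set $P_{t+1}(y)\propto P_t(y)e^{\eta f_t(y)}$.
>
> **Output.** $\hat\nu=\nu_t$ for a uniformly random $t\in[T]$.

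**Proposition 8** *For every $Q$, the output satisfies $\mathbf E\,\Psi_{\hat\nu}(Q)\le\gamma_k+\sqrt{\ln N/(2T)}$.*

**Proof** Each $\phi_i$ varies by at most $1/k$, so $f_t$ takes values in $[0,1]$. By (1), every run satisfies

$$\sum_{t=1}^T\langle Q-P_t,f_t\rangle\le\sqrt{(T\ln N)/2}.$$

Condition on the history before round $t$. Let $h_i$ be the expectation of $\Phi_{\nu_t}$ under $Q^i\times P_t^{k-i}$. Then $\mathbf E\langle Q,\phi_i\rangle=h_i$ and $\mathbf E\langle P_t,\phi_i\rangle=h_{i-1}$. Constants contribute nothing to $\langle Q-P_t,\cdot\rangle$, so

$$\mathbf E\langle Q-P_t,f_t\rangle=h_k-h_0=\Psi_{\nu_t}(Q)-\Psi_{\nu_t}(P_t)\ge\Psi_{\nu_t}(Q)-\gamma_k .$$

Take expectations over the history and average over $t$. ■

For a scalar statistic, there is a simpler learner.

**Proposition 9** *If $d=1$ and $S\sim Q^n$, then $\mathbf E\,\mathrm{err}(\boldsymbol\rho\{\hat S\};Q)\le\sqrt{\pi/(2n)}$.*

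**Proof** Fix $t>0$. Among the finitely many possible values of $\boldsymbol\rho\{\hat S\}$, call $\nu$ bad if $\mathrm{err}(\nu;Q)>t$. The value $\boldsymbol\rho\{Q\}$ is not bad.

Let $\nu^+$ be the least bad value above $\boldsymbol\rho\{Q\}$, if there is one. By the minimax theorem, some $f:\mathcal Y\to[0,1]$ satisfies $\langle P-Q,f\rangle>t$ for all $P\in\boldsymbol\rho^{-1}(\nu^+)$. If $\boldsymbol\rho\{\hat S\}\ge\nu^+$, the segment from $Q$ to $\hat S$ meets this level set, so $\langle\hat S-Q,f\rangle>t$. By Hoeffding's inequality, this has probability at most $e^{-2nt^2}$.

Bad values below $\boldsymbol\rho\{Q\}$ are treated in the same way. Integrating $2e^{-2nt^2}$ over $t>0$ finishes the proof. ■

### 5.2. Proof of Theorem 1

Let $\Pi$ be the partition generated by $\mathcal C$. Draw $n$ samples, let $n_W$ be the number in part $W$, and put $\Lambda=d\ln(3n)\ln N$. Given the parts in which the samples fall, the outcomes in $W$ are independent draws from $Q_W$.

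If $n_W\ge1$ and $r=(\Lambda/n_W)^{1/4}<1/4$, obtain $\nu_W$ by running the Anchor Learning Algorithm with

$$k=\lfloor d\ln(3n)/r^2\rfloor,\qquad T=\lfloor(\ln N)/r^2\rfloor .$$

Then $kT\le n_W$, and each floor loses at most a factor of two. Lemma 4 and Proposition 8 bound the expected error by $2\sqrt2\,r+r\le4r$. In the other parts, choose $\nu_W$ arbitrarily; the error is at most $1$. In every case,

$$\mathbf E[\mathrm{err}(\nu_W;Q_W)\mid n_W]\le4\left(\frac{2\Lambda}{n_W+1}\right)^{1/4}.$$

Since $n_W$ is binomial, $p_W\,\mathbf E[1/(n_W+1)]\le1/(n+1)$. Jensen's inequality gives

$$\mathbf E\sum_Wp_W\,\mathrm{err}(\nu_W;Q_W)\le4\left(\frac{2Ld\ln(3n)\ln N}{n}\right)^{1/4}.$$

This is at most $\varepsilon/6$ for a suitable $n=\tilde O(Ld\log N/\varepsilon^4)$. By Markov's inequality, the sum is then at most $\varepsilon/2$ with probability at least $2/3$. Lemma 5 supplies one consistent model that fools all of $\mathcal A_{\mathcal C}$, since $LN\alpha\le\varepsilon/2$.

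When $d=1$, use Proposition 9 in each part that contains a sample. The same calculation bounds the expected sum by $\sqrt{\pi L/n}$. ■

### 5.3. Understanding the Assumptions

**The empirical estimator fails in dimension two.** List the distinct empirical distributions $P_1,\dots,P_M$ of samples of size at most $N$. Choose $r>0$ smaller than half their minimum pairwise distance, and distinct unit vectors $u_1,\dots,u_M\in\mathbb R^2$. The statistic

$$\boldsymbol\rho\{P\}=\sum_j\max\{0,\,r-\mathrm{TV}(P,P_j)\}\,u_j$$

is continuous, and the level set through $P_j$ is $\{P_j\}$. For uniform $Q$ and $n\le N$, the value $\boldsymbol\rho\{\hat S\}$ therefore has error at least $1-n/N$.

**Continuity is needed.** There are injections $\boldsymbol\rho:\Delta(\mathcal Y)\to\mathbb R$. For such a statistic, the predictor determines its consistent model. Existential OI then includes distribution learning and takes $\Omega(N/\varepsilon^2)$ samples.

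**Diffuseness is needed.** Take one individual, and let $\boldsymbol\rho$ be the total variation distance to the uniform distribution. An Existential OI prediction is within $\varepsilon$ of $\boldsymbol\rho\{Q\}$. For $\varepsilon<1/4$, it distinguishes the uniform distribution on $\mathcal Y$ from the uniform distribution on a random half of $\mathcal Y$. By the birthday bound, this takes $\Omega(\sqrt N)$ samples.

When level sets are convex, Theorem 1 needs no diffuseness, because Lemma 5 can assign $\bar P$ to everyone in $W$.

## 6. Overlapping Groups Separate Existential OI from $\forall\exists$-OI

### 6.1. A Single Model Forces Memorization

**Proof of Theorem 2** By the Gilbert–Varshamov bound, there is a code $Z\subseteq\{0,1\}^m$ with pairwise distances greater than $32\varepsilon m$ and size

$$L=\min\left\{\lfloor N/(2d)\rfloor,\ \lceil2^{(1-H(32\varepsilon))m}\rceil\right\}.$$

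Individuals are uniform on $Z\times[M]$, where $M\ge1/\alpha$. Write $z(x)$ for the codeword of $x$. The groups are $c_j(x)=z(x)_j$ for $j\in[m]$.

Label the outcomes by triples $(z(y),i(y),b(y))\in Z\times[d]\times\{\pm1\}$, using every triple at least once. Define

$$\boldsymbol\rho_i\{P\}=\mathop{\mathbf E}_{Y\sim P}\big[b(Y)\,\mathbf 1[i(Y)=i]\big].$$

This statistic is linear and satisfies $\|\boldsymbol\rho\{P\}-\boldsymbol\rho\{P'\}\|_1\le2\,\mathrm{TV}(P,P')$.

Choose $\sigma:Z\times[d]\to\{\pm1\}$ uniformly. For an individual with codeword $z$, Nature draws a uniform $i\in[d]$ and returns a fixed outcome labeled $(z,i,\sigma(z,i))$. The true statistic is thus $\sigma(z,\cdot)/d$.

Suppose $\tilde\rho$ is Existential OI, and generate $\tilde Y$ from the model that witnesses this. The test $\mathbf 1[z(y)_j\ne c_j(x)]$ never accepts Nature, so it accepts the model with probability at most $\varepsilon$. Summing over $j$ and using the distance of the code gives

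$$\Pr[z(\tilde Y)\ne z(X)]\le1/32 .$$

The laws of $\tilde Y$ and $Y^*$ are within $\varepsilon$, and $z(Y^*)=z(X)$. Comparing both pairs with $(z(\tilde Y),\tilde Y)$, we find that the laws of $(z(X),\tilde Y)$ and $(z(X),Y^*)$ are within $1/32+\varepsilon\le3/64$.

Let $\bar\rho(z)=\mathbf E[\tilde\rho(X)\mid z(X)=z]$, which is determined by the predictor. By linearity and consistency, $\bar\rho(z)$ is the statistic of $\tilde Y$ given $z(X)=z$. Hence

$$\frac1L\sum_{z,i}\left|\bar\rho_i(z)-\frac{\sigma(z,i)}d\right|\le\frac3{32}.$$

Let $\varphi$ be the fraction of pairs $(z,i)$ with $\bar\rho_i(z)\sigma(z,i)\le0$. Each such pair contributes at least $1/(Ld)$ to the left side, so $\varphi\le3/32$ whenever the learner succeeds. It follows that

$$\mathbf E\varphi\le\frac13+\frac23\cdot\frac3{32}=\frac{19}{48}.$$

On the other hand, $n$ samples reveal at most $n$ entries of $\sigma$, and the others remain uniform. So $\mathbf E\varphi\ge\frac12(1-\frac n{Ld})$. Together these give $n\ge5Ld/24>Ld/5$. ■

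### 6.2. Learning $\forall\exists$-OI Predictors

Fix $k\ge1$ and $\beta\in(0,1/2)$. For a partition $\Pi$ with values $(\nu_W)_{W\in\Pi}$, write $W_{c,b}=W\cap c^{-1}(b)$ and define

$$\ell^0=\sum_Wp_W\Psi_{\nu_W}(Q_W),\qquad\ell(c)=\sum_W\sum_{b\in\{0,1\}}p_{W_{c,b}}\Psi_{\nu_W}(Q_{W_{c,b}}).$$

These are the errors before and after splitting by $c$. For a distribution $\lambda$ on $\mathcal C$, put

$$\kappa_W=\mathop{\mathbf E}_{c,c'\sim\lambda}\mathrm{Cov}_W(c,c')^2,\qquad\kappa(\Pi)=\sum_Wp_W\kappa_W .$$

Here $c$ and $c'$ are independent, and the subscript $W$ denotes conditioning on $X\in W$.

**Lemma 10**

*(a) Choose $t$ uniformly from $\{0,\dots,s-1\}$, and let $\Pi$ be generated by $t$ independent groups drawn from $\lambda$. Then $\mathbf E\,\kappa(\Pi)\le1/(16s)$.*

*(b) For every partition and every choice of values,*

$$\mathop{\mathbf E}_{c\sim\lambda}\ell(c)\le\ell^0+\beta+2k\beta^{-k}\kappa(\Pi)^{1/4}.$$

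**Proof** (a) Let $\Pi_t$ be generated by $t$ random groups. For an independent $c\sim\lambda$, let $V_t=\mathbf E\sum_{W\in\Pi_t}p_W\mathrm{Var}_W(c)$, so that $0\le V_t\le1/4$. Splitting $W$ by $c'$ lowers the average conditional variance of $c$ by

$$\mathrm{Var}_W\big(\mathbf E_W[c\mid c']\big)\ge4\,\mathrm{Cov}_W(c,c')^2 .$$

The inequality follows from Cauchy–Schwarz and $\mathrm{Var}_W(c')\le1/4$. Thus $V_t-V_{t+1}\ge4\,\mathbf E\kappa(\Pi_t)$. Summing over $t<s$ proves the claim.

(b) Fix $W$ and $b$. Let $g_c(x)=\mathbf 1[c(x)=b]$ and $q_c=\mathbf E_Wg_c$. We bound the average over $c$ of

$$D_c=q_c\big(\Psi_{\nu_W}(Q_{W_{c,b}})-\Psi_{\nu_W}(Q_W)\big).$$

Draw $k$ independent samples $(X_i,Y_i)$ from Nature conditioned on $W$, and let $\Phi=\Phi_{\nu_W}(Y_1,\dots,Y_k)$. When $q_c\ge\beta$, telescoping gives

$$D_c=q_c^{1-k}\,\mathbf E\Big[\Phi\cdot\Big(\prod_{i=1}^kg_c(X_i)-q_c^k\Big)\Big]=\sum_{i=1}^k\mathbf E\big[\Phi\,a_{c,i}\,(g_c(X_i)-q_c)\big],$$

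where $a_{c,i}=q_c^{1-i}\prod_{j<i}g_c(X_j)$. Set $a_{c,i}=0$ when $q_c<\beta$.

Each $a_{c,i}$ lies in $[0,\beta^{-k}]$ and depends only on $X_1,\dots,X_{i-1}$. Also, $\Phi\in[0,1]$ does not depend on $c$. By Cauchy–Schwarz, the average over $c$ of the $i$th term is at most

$$\Big(\mathbf E\big[\big(\mathbf E_c\,a_{c,i}(g_c(X_i)-q_c)\big)^2\big]\Big)^{1/2}=\Big(\mathbf E_{c,c'}\big[\mathbf E[a_{c,i}a_{c',i}]\,\mathrm{Cov}_W(c,c')\big]\Big)^{1/2}\le\beta^{-k}\kappa_W^{1/4}.$$

When $q_c<\beta$, we have $D_c\le\beta$. For each $c$, this case arises for at most one value of $b$. Sum over $i$ and $b$, average over $W$, and apply Jensen's inequality. ■

We can now describe the learner. Set $\beta=\varepsilon/27$, and let $k$ be the least integer with $\gamma_k\le\beta$. Put

$$T=\left\lceil\frac{\ln N}{2\beta^2}\right\rceil,\qquad s=\lceil k^4\beta^{-4k-4}\rceil,\qquad J=2^s.$$

Let $R$ be the least power of two that is at least $2\ln|\mathcal C|/\beta^2$.

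> **$\forall\exists$-OI Learning Algorithm**
>
> **Initialization.** Let $\lambda_1$ be uniform on $\mathcal C$, and let $\eta=\sqrt{8\ln|\mathcal C|/R}$.
>
> **Iterate.** For $r=1,\dots,R$:
>
> 1. Draw a partition $\Pi_r$ from $\lambda_r$ as in Lemma 10(a).
> 2. Draw $\lceil JkT/\beta\rceil$ fresh samples. In each part $W$ containing at least $kT$ of them, obtain $\nu_{r,W}$ by the Anchor Learning Algorithm. Choose arbitrary values in the other parts.
> 3. Draw a fresh individual $X_0$ and $\lceil Jk/\beta\rceil$ fresh samples. Let $W=\Pi_r(X_0)$. For each $c$, let $\hat\ell_r(c)$ be $\Phi_{\nu_{r,W}}$ evaluated on the outcomes of the first $k$ of these samples in $W_{c,c(X_0)}$. If there are fewer than $k$, set $\hat\ell_r(c)=1$.
> 4. Set $\lambda_{r+1}(c)\propto\lambda_r(c)e^{\eta\hat\ell_r(c)}$.
>
> **Output.** Draw a hash function $h:\mathcal X\to[R]$ with uniform, pairwise independent values. Return $\tilde\rho(x)=\nu_{r,\Pi_r(x)}$, where $r=h(x)$.

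**Proof of Theorem 3** Assume $\alpha\le\beta^2/(|\mathcal C|RJN)$. Write $\ell_r^0$ and $\ell_r(c)$ for the errors in round $r$.

*One round.* We use the following observation. Given a partition into at most $J$ parts and $n$ samples, the probability that a further individual's part contains fewer than $q$ of the samples is at most $Jq/(n+1)$. Indeed, the $n+1$ points are exchangeable, and at most $Jq$ of them lie in parts containing at most $q$ points.

The parts that lack samples in step 2 therefore have expected total mass at most $\beta$. Each other part has expected error at most $2\beta$, by Proposition 8. Hence $\mathbf E\ell_r^0\le3\beta$. Lemma 10, Jensen's inequality and the choice of $s$ give

$$\mathbf E\langle\lambda_r,\ell_r\rangle\le3\beta+\beta+2k\beta^{-k}(16s)^{-1/4}\le5\beta .$$

Let $\bar\ell_r(c)$ be the expectation of $\hat\ell_r(c)$ given everything before step 3. Splitting $\Pi_r$ by $c$ gives at most $J$ parts. Conditioned on $X_0\in W_{c,b}$ and on having enough samples there, $\hat\ell_r(c)$ has mean $\Psi_{\nu_{r,W}}(Q_{W_{c,b}})$. The observation thus gives

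$$\ell_r(c)\le\bar\ell_r(c)\le\ell_r(c)+\beta .$$

In particular, $\mathbf E\langle\lambda_r,\hat\ell_r\rangle\le6\beta$.

*All groups.* For each $c$, the terms $\bar\ell_r(c)-\hat\ell_r(c)$ are martingale differences whose conditional ranges have length one. Hoeffding's lemma yields

$$\mathbf E\max_c\sum_r\big(\bar\ell_r(c)-\hat\ell_r(c)\big)\le\sqrt{(R\ln|\mathcal C|)/2}.$$

Combining this with (1), applied to the functions $\hat\ell_r$, gives

$$\mathbf E\max_c\frac1R\sum_r\ell_r(c)\le6\beta+\sqrt{\frac{2\ln|\mathcal C|}R}\le7\beta.\tag{3}$$

*Hashing.* Condition on all $R$ rounds. For a group $c$, let $\mu_c^h$ be the law of $(w,Y^*)$, where $w=(h(X),\Pi_{h(X)}(X),c(X))$. There are at most $RJ$ possible values of $w$, and each determines a prediction $\nu_w$. Let $\mu_c=\mathbf E_h\mu_c^h$.

For any law $\mu$ of $(w,y)$, with marginal masses $p_w$ and conditional laws $Q_w$, define

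$$\mathcal L(\mu)=\sum_wp_w\Psi_{\nu_w}(Q_w).$$

Then $\mathcal L(\mu_c)=\frac1R\sum_r\ell_r(c)$. For another law $\mu'$, Lemma 4 gives

$$\mathcal L(\mu')-\mathcal L(\mu)\le\sum_wp'_w\mathrm{TV}(Q'_w,Q_w)+\sum_w(p'_w-p_w)_+\le\tfrac32\|\mu'-\mu\|_1.\tag{4}$$

The last step uses $p'_w\|Q'_w-Q_w\|_1\le\|p'_wQ'_w-p_wQ_w\|_1+|p'_w-p_w|$.

Each entry $\mu_c^h(w,y)$ is a sum, over individuals, of pairwise independent terms in $[0,\alpha]$. Its variance is therefore at most $\alpha\mu_c(w,y)$. By Cauchy–Schwarz, $\mathbf E_h\|\mu_c^h-\mu_c\|_1^2\le RJN\alpha$, and so

$$\mathbf E_h\max_c\|\mu_c^h-\mu_c\|_1\le\sqrt{|\mathcal C|RJN\alpha}\le\beta .$$

Together with (3), (4) and $RJN\alpha\le\beta/2$, this gives

$$\mathbf E\Big[\max_c\mathcal L(\mu_c^h)+RJN\alpha\Big]\le9\beta=\varepsilon/3 .$$

With probability at least $2/3$, the quantity in brackets is at most $\varepsilon$. On this event, fix any $c$ and apply Lemmas 4 and 5 to the partition defined by $w$. The resulting model is consistent with $\tilde\rho$ and fools every distinguisher that uses $c$.

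*Parameters.* The algorithm uses $O(RJkT/\beta)=O(Jk\beta^{-5}\log|\mathcal C|\log N)$ samples. Since $R\le4|\mathcal C|/\beta^2$, the assumption on $\alpha$ holds whenever $\alpha\le\beta^4/(4JN|\mathcal C|^2)$. The numbers $J$, $k$ and $\beta$ depend only on $d$ and $\varepsilon$, which proves the theorem. ■

### 6.3. Multicalibrated Statistics

Noarov and Roth (2023) identify convex level sets as the condition under which true statistics are calibrated. Theorem 3 gives a learner under this condition in every dimension, with no identification function assumed.

**Corollary 11** *Suppose $\boldsymbol\rho$ has convex level sets and $\|\boldsymbol\rho\{P\}-\boldsymbol\rho\{P'\}\|\le K\cdot\mathrm{TV}(P,P')$ for some norm. Whenever the learner of Theorem 3 succeeds, every $c\in\mathcal C$ satisfies*

$$\mathbf E\left\|\boldsymbol\rho\big\{\mathcal D^*_{Y\mid c(X),\tilde\rho(X)}\big\}-\tilde\rho(X)\right\|\le K\varepsilon .$$

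**Proof** Use the model for $c$. Given $c(X)=b$ and $\tilde\rho(X)=\nu$, the law of $\tilde Y$ is a mixture of members of $\boldsymbol\rho^{-1}(\nu)$, so its statistic is $\nu$. Averaged over $(b,\nu)$, its distance from the conditional law of $Y^*$ is at most $\varepsilon$. The Lipschitz bound finishes the proof. ■
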